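\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\usepackage[margin = 1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\oo}{\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DG}{\mathrm{Dgm}^n}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Average Distortion of Persistence Diagrams with $p<\infty$ Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feature maps from persistence diagrams to a Hilbert space must distort the Wasserstein metrics. We show that the distortion can be made very small on average if the map may depend on the distribution of the data. For $2 \leq p < \oo$, the diagrams with at most $n$ points, with the $p$-Wasserstein metric, embed into a Hilbert space with quadratic average distortion $O_p(\sqrt{\log\log n})$. For $1 \leq p < 2$ the same holds for the metric raised to the power $p/2$. The bound also holds for configurations of $n$ points in the plane, and for every $p > 1$ it fails for configurations in $\R^3$.
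\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A kernel method sees persistence diagrams only through a feature map into a Hilbert space, and a series of results shows that such a map loses much of the Wasserstein metric $w_p$. \citet{CB} gave obstructions to bi-Lipschitz embeddings. Even coarse embeddings were ruled out by \citet{BW} for $p = \oo$ and by \citet{W} for $p > 2$. The space $\DG$ of diagrams with at most $n$ points does embed coarsely \citep{MV}, and with distortion polynomial in $n$ \citep{BG}. For $p>2$ a polynomial loss is unavoidable, because Wagner's construction places every finite subset of $\ell_p^n$ in $\DG$.

These lower bounds concern the worst pair of diagrams. In statistics there is also a distribution $\mu$ on diagrams, and one can ask for a feature map that is stable for \emph{every} pair and retains the variance of $\mu$. This is the notion of average distortion introduced by \citet{R}. Wagner's obstruction says nothing about it, since for $2 \le p<\oo$ the space $\ell_p$ embeds into a Hilbert space with finite average distortion \citep{M, N14}. So one may ask whether diagrams behave on average like $\ell_p$. We prove that they do, up to a doubly logarithmic factor. Let $1 \leq p < \oo$, $q = \min(p,2)$ and $n \geq 3$. For every Borel probability measure $\mu$ on $\DG$ with finite $q$-th moment, there is a map $\Phi$ from $\DG$ to a Hilbert space such that $\|\Phi(X) - \Phi(Y)\|^2 \leq w_p(X,Y)^q$ for all $X, Y \in \DG$ and
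\[
\iint \|\Phi(X) - \Phi(Y)\|^2 \, d\mu \, d\mu \ \geq\ \frac{c_p}{\log\log n} \iint w_p(X,Y)^q \, d\mu \, d\mu .
\]
This is Theorem~\ref{thm:main}. The constant $c_p>0$ depends only on $p$. There is no assumption on the number of diagrams in the support of $\mu$, or on the range or separation of their points.

The same statement holds for configurations of $n$ points in the plane. For $p = 1$, the closest earlier results lose logarithmic factors: these are the embeddings of \citet{C} and \citet{IT} and the data-dependent hashing of \citet{JWZ}. Our main interest is in $p > 1$, where no argument that works in every fixed dimension can succeed. Indeed, the construction of \citet{ANN} shows that in $\R^3$ the factor $\log\log n$ must be replaced by at least $(\log n)^{q/p}$ (Proposition~\ref{prop:sharp}). Planarity enters our proof through the separator theorem for string graphs, which we apply to the curves traced by optimal matchings.

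The map $\Phi$ is obtained by duality and is not given by a formula. We do not know whether the factor $\log\log n$ can be removed.

\section{Background}
\label{sec:background}

Unless stated otherwise, $1 \leq p < \oo$, $q = \min(p,2)$, and $p'$ is the conjugate exponent of $p$. We write $x \lesssim y$ if $x \leq Cy$ for a constant $C$ depending only on $p$.

\subsection{Diagrams and configurations}

We give $\R^2$ the norm $\|\cdot\|_\oo$ and write $|z|_\Delta$ for the distance from $z$ to the diagonal.

\begin{definition}
Let $\DG$ be the set of multisets of at most $n$ points of $\{(x,y) : x < y\}$. For $X, Y \in \DG$, define $w_p(X,Y)^p$ to be the minimum of
\[
\sum_{z \text{ matched to } z'} \|z - z'\|_\oo^p + \sum_{z \text{ unmatched}} |z|_\Delta^p
\]
over all bijections between a part of $X$ and a part of $Y$. The second sum runs over the remaining points of both diagrams. The bottleneck distance $w_\oo$ is defined with a maximum in place of the $\ell_p$ sum.
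\end{definition}

\begin{definition}
For a metric space $(\Omega, d)$, let $\CF_n(\Omega)$ be the set of \emph{configurations}, that is, multisets of exactly $n$ points of $\Omega$, with the metric
\[
W_p(X,Y) = \min_{\sigma \in S_n} \Big( \sum_{i=1}^n d(x_i, y_{\sigma(i)})^p \Big)^{1/p}.
\]
\end{definition}

We regard a configuration as a measure of mass $n$ and write $\pair{f}{X} = \int f \, dX$. The usual transport distance extends $W_p$ to all finitely supported measures of mass $n$. We use its triangle inequality, the convexity of $W_p^p$, and Kantorovich duality \citep{V}.

A \emph{planar metric graph} is a finite connected planar graph whose edges are intervals of positive length, with the path metric. Interior points of edges belong to the space.

\subsection{Average distortion and Markov chains}

\begin{definition}
A separable metric space $(\Omega, d)$ embeds into a Hilbert space with \emph{quadratic average distortion} $D$ if, for every Borel probability measure $\mu$ on $\Omega$ with finite second moment, there is a $1$-Lipschitz map $\Phi$ from $\Omega$ to a Hilbert space such that
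\[
\iint \|\Phi(x) - \Phi(y)\|^2 \, d\mu(x) \, d\mu(y) \geq D^{-2} \iint d(x,y)^2 \, d\mu(x) \, d\mu(y).
\]
\end{definition}

Let $P$ be a Markov chain on a finite set $V$, reversible with respect to a probability measure $\pi$ of full support. Its \emph{spectral gap} is the largest $\beta$ such that
\[
\sum_{a,b} \pi_a P_{ab} (x_a - x_b)^2 \geq \beta \sum_{a,b} \pi_a \pi_b (x_a - x_b)^2 \qquad \text{for all } x \in \R^V.
\]

\begin{definition}
A random pair $(a,b)$ of elements of a finite set $V$ is \emph{$\lambda$-mixing}, where $0 \le \lambda \le 1$, if it has the same law as $(b,a)$ and $|\E \varphi(a)\varphi(b)| \leq \lambda \E \varphi(a)^2$ for every $\varphi: V \to \R$ with $\E\varphi(a) = 0$.
\end{definition}

For such a pair, $\pi$ denotes the law of $a$, which we assume has full support, and $c$ denotes an independent element with law $\pi$. We use the same letters for particular values of these variables.

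\begin{theorem}[\citealt{B}; \citealt{NPSS}]
\label{thm:markov}
For every stationary reversible Markov chain $(a_t)$ on a finite set $V$, every $x: V \to \ell_p$ and every integer $T \geq 1$,
\[
\E \|x_{a_T} - x_{a_0}\|_p^q \lesssim T \, \E \|x_{a_1} - x_{a_0}\|_p^q.
\]
\end{theorem}

\subsection{Separators}

A \emph{string graph} is the intersection graph of a finite family of curves in the plane or, equivalently, of connected subgraphs of a planar graph. The next theorem was stated by \citet{L}. A flaw was later found in that argument, and a correct proof was given by \citet{DRSW}.

\begin{theorem}[\citealt{L}; \citealt{DRSW}]
\label{thm:separator}
There is an absolute constant $C_0$ such that, from any string graph with $N$ vertices and $m$ edges, one can delete at most $C_0\sqrt{m}$ vertices so that every remaining component has at most $2N/3$ vertices, provided $N \ge 2$.
\end{theorem}

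\section{Configurations in planar graphs}
\label{sec:planar}

The goal of this section is Theorem~\ref{thm:mixing}: in a planar metric graph, two sufficiently mixing random configurations are about as far apart as two independent ones.

Here is the plan. Matching a fixed configuration $X_o$ to $X_a$, then $X_a$ to $X_b$, then $X_b$ to $X_o$, produces closed curves. Lemma~\ref{lem:potentials} gives a function $g_a$ that, on average, increases substantially along the first matching and varies little along the curves of an independent pair. If $X_a$ and $X_b$ are close, Lemma~\ref{lem:circle} finds many places on the curves where the first and third matchings are both present, and between which $g_a$ changes. Lemmas~\ref{lem:groups} and~\ref{lem:overlap} force such places to be connected by curves of independent pairs, which is a contradiction.

\subsection{Potentials}

Let $G$ be a planar metric graph, let $(a,b)$ be $\lambda$-mixing, and let $(X_a)_{a \in V}$ be a family in $\CF_n(G)$ of diameter at most $1$. For each $a, b \in V$, fix an optimal matching from $X_a$ to $X_b$ and join matched points by constant speed geodesics $\gamma: [0,1] \to G$. Call this family of $n$ geodesics $\TT_{ab}$, and write $|\gamma|$ for length. Let $\sigma_{ab}$ be the sum of the images of Lebesgue measure under the nonconstant $\gamma \in \TT_{ab}$.

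Orient the edges of $G$. A Lipschitz function $f: G \to \R$ then has a derivative $f'$ almost everywhere with respect to length, hence with respect to $\sigma_{ab}$. By H\"older's inequality,
\begin{equation}
\label{eq:holder}
\TV_{ab}(f) := \sum_{\gamma \in \TT_{ab}} \int_0^1 |(f \circ \gamma)'| \ \leq\ W_p(X_a, X_b) \, \|f'\|_{L_{p'}(\sigma_{ab})}.
\end{equation}

\begin{lemma}
\label{lem:potentials}
There are Lipschitz functions $g_c: G \to \R$, $c \in V$, with $\sum_c \pi_c g_c = 0$ such that
\begin{enumerate}
\item $\|g_c'\|_{L_{p'}(\sigma_{ab})} \leq 1/3$ for all $a, b, c \in V$,
\item $\sum_c \pi_c \TV_{ab}(g_c) \lesssim \lambda^{1/p}$ for all $a, b \in V$, and
\item $\E W_p(X_a, X_c)^p \lesssim \E \pair{g_a}{X_a} + \E W_p(X_a, X_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We regularize Kantorovich potentials by the Hopf--Lax formula. Let $\bar X = \sum_a \pi_a X_a$ be the mean measure and fix $c \in V$. For a function $u$ on the support of $\bar X$, put
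\[
F_t(x) = \min_{y \in \operatorname{supp} \bar X} \big( u(y) + t \, d(x,y)^p \big).
\]
By duality we can choose $u$ so that $\pair{F_1}{X_c} - \pair{u}{\bar X} = W_p(X_c, \bar X)^p$. Take $t = 2^p$. Since $F_t \geq F_1$ everywhere and $F_t \leq u$ on the support of $\bar X$,
\begin{equation}
\label{eq:gain}
\pair{F_t}{X_c - \bar X} \geq W_p(X_c, \bar X)^p.
\end{equation}

We claim that $\|F_t'\|_{L_{p'}(\sigma_{ab})} \lesssim 1$. If $p = 1$, then $F_t$ is $2$-Lipschitz, so assume $p>1$. Suppose $y$ attains the minimum defining $F_t(x)$, and let $r = d(x,y)$. Then $|F_t'(x)| \leq ptr^{p-1}$ if the derivative exists, and $F_t(x) - F_{t/2}(x) \geq tr^p/2$. Hence
\[
|F_t'|^{p'} \lesssim F_t - F_{t/2}.
\]
For $\theta \in [0,1]$, let $Z$ be the configuration $\{\gamma(\theta) : \gamma \in \TT_{ab}\}$. It is within distance $2$ of every member of the family, and so of $\bar X$. Integrate the inequalities $F_t(x) \leq u(y) + t\,d(x,y)^p$ and $F_1(x') \leq F_{t/2}(x) + 2^{p-1} d(x,x')^p$ against optimal plans. This gives
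\[
\pair{F_t}{Z} \leq \pair{u}{\bar X} + 4^p, \qquad \pair{F_{t/2}}{Z} \geq \pair{F_1}{X_c} - 4^p.
\]
Thus $\pair{F_t - F_{t/2}}{Z} \leq 2 \cdot 4^p$, and integrating over $\theta$ proves the claim.

Let $f_c$ be $F_t$ divided by a constant depending only on $p$, chosen so that all these norms are at most $1/6$. Define operators on $\R^V$ by $A\varphi(a) = \E[\varphi(b) \mid a]$ and $\Pi \varphi = \E\varphi(a)$. Set $g = (A - \Pi) f$, where the operators act on the index. Then $\sum_c \pi_c g_c = 0$ and (1) holds.

The operator $A - \Pi$ has norm at most $\lambda$ on $L_2(\pi)$ and at most $2$ on $L_1(\pi)$. Therefore
\[
\|(A - \Pi)\varphi\|_{L_1(\pi)} \leq 2\lambda^{1/p} \|\varphi\|_{L_{p'}(\pi)},
\]
directly if $p' \geq 2$ and by the Riesz--Thorin theorem otherwise. Apply this to $\varphi(c) = f_c'(x)$ and integrate in $x$. We find that $\sum_c \pi_c |g_c'|$ has norm at most $\lambda^{1/p}$ in $L_{p'}(\sigma_{ab})$. H\"older's inequality, as in \eqref{eq:holder}, gives (2).

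Finally,
\[
\E\pair{g_a}{X_a} = \E\pair{f_b}{X_b - \bar X} - \E\pair{f_b}{X_b - X_a}.
\]
By \eqref{eq:gain} the first term is $\gtrsim \E W_p(X_b, \bar X)^p \geq 2^{-p}\, \E W_p(X_a, X_c)^p$. By \eqref{eq:holder} the second is at most $\E W_p(X_a, X_b)$ in absolute value. This proves (3).
\end{proof}

\subsection{Two-colored circles}

Let $S$ be a finite disjoint union of oriented circles. An \emph{arc} is a closed connected subset of $S$, possibly a whole circle. Let $h: S \to \R$ be Lipschitz and let $\tau$ be the measure with density $|h'|$. Let $S = R \sqcup B \sqcup O$ be a Borel partition into red, blue and other points.

\begin{definition}
For $s>0$, an \emph{$s$-window} is an arc $J$ with $\tau(J \cap R) \geq s$ and $\tau(J \cap B) \geq s$. An \emph{$s$-bridge} is an arc containing two $s$-windows $J, J'$ such that the sets $h(J)$ and $h(J')$ are at distance at least $s$. Let $N(s)$ be the largest number of pairwise disjoint $s$-bridges.
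\end{definition}

The next lemma rests on a Calder\'on--Zygmund stopping time. It is important that the coefficient of $\tau(O)$ does not depend on the number of scales.

\begin{lemma}
\label{lem:circle}
Let $L, m$ be positive integers, $M = 2^m$ and $s_j = 2^{-j}/(4M)$. Suppose that $\tau(S) \leq 1$ and that every arc meeting both $R$ and $B$ has $\tau$-measure greater than $2^{-L}$. Then, with an absolute implied constant,
\[
\Big| \int_R h' \Big| \lesssim \tau(O) + \frac{L\,\tau(S)}{M} + M \sum_{j=2}^{L+1} s_j N(s_j).
\]
\end{lemma}

\begin{proof}
The right side is additive over circles, so we may assume that $S$ is one circle and $\tau(S) > 0$. Call an arc $Q$ \emph{clean} if $\tau(Q \cap O) \leq \tau(Q)/2$. We may assume $S$ is clean, since otherwise the left side is at most $2\tau(O)$.

\emph{Step 1: cells.} Cut $S$ at a point and bisect repeatedly with respect to $\tau$. The arcs of generation $k$ have measure $r_k = 2^{-k}\tau(S)$. Distances between their endpoints will be measured by $\tau$. Define partitions $\QQ_k$ of $S$ into \emph{cells} as follows. Let $\QQ_0 = \{S\}$. To obtain $\QQ_{k+1}$, replace each cell of $\QQ_k$ by its two halves if both are clean. Otherwise the cell is \emph{frozen} and is kept in all later partitions. Every cell is clean. Frozen cells have disjoint interiors and satisfy $\tau(Q \cap O) > \tau(Q)/4$, so
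\begin{equation}
\label{eq:frozen}
\sum_{Q \text{ frozen}} \tau(Q) \leq 4\tau(O).
\end{equation}

Color a cell red if $\tau(Q \cap R) \geq \tau(Q \cap B)$, and blue otherwise. At least a quarter of the measure of a cell has the cell's color. A cell that is split has a half of its own color; choose one and call it the \emph{heir}. A frozen cell is its own heir.

A cell of measure at most $2^{-L}$ meets only one of $R$ and $B$, so the coloring of $S$ does not change after level $L$. Let $\tilde R$ be the union of the red cells of $\QQ_L$. Outside the frozen cells, $R$ and $\tilde R$ differ only at endpoints and at points of $O$. By \eqref{eq:frozen}, $\tau(R \triangle \tilde R) \leq 5\tau(O)$, and it suffices to bound $\int_{\tilde R} h'$.

\emph{Step 2: pairing the color changes.} A \emph{transition} of level $k$ is a common endpoint of consecutive cells of $\QQ_k$ with different colors. Its sign is positive if the red cell comes first and negative otherwise. Then $\int_{\tilde R} h'$ is the signed sum of the values of $h$ at the transitions of level $L$.

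Let $x$ be the point between consecutive cells $Q, Q'$ of $\QQ_{k-1}$; for $k=1$ both cells are $S$. The transitions of level $k$ between the heir of $Q$ and the heir of $Q'$ are among $x - r_k$, $x$, $x + r_k$, and they alternate in sign. Their number is odd exactly when $x$ is a transition of level $k-1$. In that case call the first of them the \emph{successor} of $x$; it has the same sign as $x$. In either case, zero or two of them remain. If two remain, they have opposite signs, and we call them a \emph{pair born at level $k$ near $x$}.

Starting at a member of a pair and following successors produces a \emph{chain}. Every transition of every level belongs to exactly one chain. A chain is stationary from level $L$ on, and after any level $k$ it moves a total distance less than $r_k$. Writing $t, t'$ for the final positions of the two chains of a pair, we obtain
\[
\Big| \int_{\tilde R} h' \Big| \leq \sum_{\text{pairs}} |h(t) - h(t')|.
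\]
For a pair born at level $k$ near $x$, both chains stay within $2r_k$ of $x$, so $|h(t) - h(t')| \leq 4r_k$. A birth at level $k$ requires a cell of measure $r_{k-1}$ whose halves have different colors. Hence $r_{k-1} > 2^{-L}$ and $k \leq L$. At most $2^{k-1}$ pairs are born at level $k$, so
\begin{equation}
\label{eq:births}
\sum_{\text{pairs}} r_k \leq L\,\tau(S),
\end{equation}
where $k$ denotes the level at which the pair is born.

To a chain born at level $k$, attach the two cells of $\QQ_{k+m}$ on either side of its transition of level $k+m$. Each has measure at least $r_k/M$, so their union is an $r_k/(4M)$-window. Let $J, J'$ be these windows for the two chains of a pair. Then $|h - h(t)| \leq 2\tau(J)$ on $J$, and $|h - h(t')| \leq 2\tau(J')$ on $J'$. Call the pair \emph{separated} if
\[
|h(t) - h(t')| \geq 3\big(\tau(J) + \tau(J')\big).
\]

\emph{Step 3: separated pairs.} For a separated pair born at level $k$ near $x$, the distance between $h(J)$ and $h(J')$ is at least $\tau(J) + \tau(J') \geq r_k/M$. Also $\tau(J), \tau(J') \leq 4r_k/3$, so both windows lie in the arc $[x - 4r_k, x + 4r_k]$, which we take to be $S$ when $k \le 3$. Choose $j$ with $2^{-j} < r_k \leq 2^{1-j}$. Then $2 \leq j \leq L+1$ and this arc is an $s_j$-bridge. Each such arc meets at most eight others of the same level, so at most $9N(s_j)$ separated pairs are born at level $k$. Each contributes at most $4r_k \leq 32Ms_j$, and different levels give different $j$. This accounts for the last term in the lemma.

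\emph{Step 4: the other pairs.} A pair born at level $k$ that is not separated satisfies
\[
|h(t) - h(t')| \leq 4 \sum_Q \min(r_k, \tau(Q)),
\]
where the sum is over the two cells attached to each of its chains. By \eqref{eq:births}, the terms with $\tau(Q) = r_k/M$ contribute at most $16L\tau(S)/M$ in total. All other attached cells are frozen.

Fix a frozen cell $Q$, of measure $r_i$. For each $k > i$, it is attached to at most two chains born at level $k$. Suppose it is attached to a chain born at a level $k \leq i$. The transition of level $i$ in that chain is at distance less than $r_i$ from an endpoint of $Q$. Both points are endpoints of arcs of generation $i$, so they coincide. There are therefore at most two such chains altogether. The total contribution of $Q$ is at most $4(2r_i + 2\sum_{k > i} r_k) = 16\tau(Q)$, and \eqref{eq:frozen} completes the proof.
\end{proof}

\subsection{Groups of regions}

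A \emph{region} in a planar metric graph $G$ is a connected union of finitely many closed intervals in edges. After subdividing $G$, finitely many regions become connected subgraphs, so their intersection graph is a string graph. The following lemma is our only use of planarity.

\begin{lemma}
\label{lem:groups}
Let $\eps > 0$ and $D \geq 1$. Consider a finite family of regions $U_i$ in $G$, repetitions allowed, with weights $\omega_i > 0$ of total $\omega \leq e^D\eps$. Then there are disjoint subfamilies, called \emph{groups}, such that
\begin{enumerate}
\item regions in different groups are disjoint,
\item the groups have total weight $\gtrsim \omega/D^2$, and
\item each group either is \emph{light}, meaning that its weight is at most $\eps$, or has a \emph{pivot}, meaning a member that meets all its members.
\end{enumerate}
\end{lemma}

\begin{proof}
For a subfamily of weight $v$, let $z$ be the sum of $\omega_i\omega_j$ over its ordered pairs $(i,j)$ with $U_i \cap U_j \neq \emptyset$, including $i = j$. We claim that after deleting weight at most $10C_0\sqrt z$, every component of its intersection graph has weight at most $3v/4$.

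For large $t$, take $\lceil t\omega_i \rceil$ copies of $U_i$. The resulting string graph has $(1 + o(1))tv$ vertices and at most $t^2z$ edges. Apply Theorem~\ref{thm:separator}, and delete $U_i$ if at least a tenth of its copies are removed. The deleted weight is at most $10C_0\sqrt z$. A remaining component of weight $v'$ has at least $9tv'/10$ surviving copies, and they are connected. So $v' \leq (20/27 + o(1))v$, which proves the claim.

Put $\eta = (100C_0D)^{-2}$. Starting with the whole family, proceed in rounds. In each round, apply the claim to every current subfamily with $v > \eps$ and $z < \eta v^2$, and replace it by the resulting components. There are at most $\lceil D/\log(4/3) \rceil \leq 5D$ rounds, and each deletes weight at most $\omega/(10D)$. At least half of the weight survives. Keep the final subfamilies that are light. Each other final subfamily has $z \geq \eta v^2$, so one of its members meets members of total weight at least $\eta v$. Keep exactly those members.
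\end{proof}

\begin{lemma}
\label{lem:overlap}
If $(a,b)$ is $\lambda$-mixing, $\varphi: V \to [0,\oo)$ and $F$ is any event, then
\[
\E\big[ 1_F \min(\varphi(a), \varphi(b)) \big] \leq \big( \sqrt{\PP(F)} + \lambda \big) \E\varphi(a).
\]
\end{lemma}

\begin{proof}
For $t \geq 0$ let $x = \PP(\varphi(a) > t)$. Mixing gives $\PP(\varphi(a) > t,\ \varphi(b) > t) \leq x^2 + \lambda x$. The intersection of this event with $F$ has probability at most $\min(\PP(F), x^2) + \lambda x \leq (\sqrt{\PP(F)} + \lambda)x$. Integrate over $t$.
\end{proof}

\subsection{Mixing pairs of configurations}

Set $\alpha = 8p(p+3)$.

\begin{proposition}
\label{prop:bounded}
Let $G$ be a planar metric graph, $K \geq \max(2, \log n)$, and let $(a,b)$ be $K^{-\alpha}$-mixing. If $(X_a)_{a \in V}$ is a family in $\CF_n(G)$ of diameter at most $1$, then
\[
\E W_p(X_a, X_c)^p \lesssim \E W_p(X_a, X_b) + 1/K.
\]
\end{proposition}

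\begin{proof}
Let $M$ be the power of $2$ in $[K^2, 2K^2)$, and set
\[
L = \lceil \log_2(nK) \rceil, \qquad \eps = K^{-4p-12}, \qquad \lambda = K^{-\alpha} = \eps^{2p}, \qquad D = \log(3n/\eps).
\]
Then $L \lesssim K$ and $D \lesssim K$. Take the functions $g_c$ from Lemma~\ref{lem:potentials} and fix $o \in V$.

\emph{Step 1: the circles.} Label the points of each configuration. For a pair $(a,b)$, take $3n$ unit intervals parametrizing the geodesics of $\TT_{oa}$, those of $\TT_{ab}$, and the reversed geodesics of $\TT_{ob}$. Glue them end to end, in this cyclic order, according to the labels. We obtain a union of circles $S_{ab}$ with $3n$ junction points and a continuous map $\Gamma_{ab}: S_{ab} \to G$. Let $h = g_a \circ \Gamma_{ab}$. By \eqref{eq:holder} and Lemma~\ref{lem:potentials}(1), $\tau(S_{ab}) \leq 1$.

Let $R$ consist of the points on the intervals of $\TT_{oa}$ at which $|h'| \leq M^{p-1}|\gamma|^p$, where $\gamma$ is the corresponding geodesic, and whose $\tau$-distance from every junction point exceeds $2^{-L}$. Define $B$ in the same way from $\TT_{ob}$, and let $O$ be the rest. An arc meeting both $R$ and $B$ contains a junction point. So Lemma~\ref{lem:circle} applies, and the bridge counts satisfy $N_{ab}(s) \leq 3n$.

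We next bound $\tau(O)$. The intervals of $\TT_{ab}$ have measure at most $W_p(X_a, X_b)$, and the neighborhoods of the junction points have measure at most $6/K$. If $p = 1$, the condition on $|h'|$ holds almost everywhere. If $p > 1$, then where it fails we have $|\gamma| < |g_a'|^{1/(p-1)}/M$, and so $|h'| = |\gamma||g_a'| \leq |g_a'|^{p'}/M$. These points have measure at most $1/M$ by Lemma~\ref{lem:potentials}(1). Thus
\[
\tau(O) \leq W_p(X_a, X_b) + 7/K.
\]
The integral of $h'$ over the intervals of $\TT_{oa}$ equals $\pair{g_a}{X_a - X_o}$ and differs from $\int_R h'$ by at most $\tau(O)$. Also $\E\pair{g_a}{X_o} = 0$. Lemmas~\ref{lem:potentials}(3) and~\ref{lem:circle} now give
\[
\E W_p(X_a, X_c)^p \lesssim \E W_p(X_a, X_b) + \frac1K + M\sum_{j=2}^{L+1} s_j \, \E N_{ab}(s_j).
\]
Since $LM^pD^4\sqrt\eps \lesssim K^{2p+5}\sqrt\eps = 1/K$, it remains to prove that for every $s > 0$,
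\begin{equation}
\label{eq:bridges}
s \, \E N_{ab}(s) \lesssim M^{p-1}D^4\sqrt\eps.
\end{equation}

\emph{Step 2: discarding bridges.} For each $(a,b)$ of positive probability, choose $N_{ab}(s)$ disjoint $s$-bridges $I \subseteq S_{ab}$, each with its two windows. Call each triple $i = (a,b,I)$ an \emph{item}, and give it weight $\omega_i$ equal to the probability of $(a,b)$. The total weight is $\E N_{ab}(s) \leq 3n$. For $c \in V$ put
\[
v_i(c) = \int_I |(g_c \circ \Gamma_{ab})'|.
\]
This bounds the oscillation of $g_c$ on the region $\Gamma_{ab}(I)$. Since the bridges of one pair are disjoint, Lemma~\ref{lem:potentials}(2) gives $\sum_i \omega_i \sum_c \pi_c v_i(c) \lesssim \lambda^{1/p} = \eps^2$. After discarding items of total weight $\lesssim \eps/s$, every remaining item satisfies
\begin{equation}
\label{eq:quiet}
\sum_c \pi_c v_i(c) \leq \eps s/4.
\end{equation}
Let $\omega$ be the remaining weight.

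\emph{Step 3: grouping twice.} Apply Lemma~\ref{lem:groups} to the regions $\Gamma_{ab}(I)$ of the remaining items. Declare the light groups \emph{final}. In each other group, let $i_0$ be a pivot and fix a point $x_0$ of its region. Every item $(a,b,I)$ of this group has a window $J$ such that
\begin{equation}
\label{eq:far}
|g_a - g_a(x_0)| \geq s/2 \quad \text{on } \Gamma_{ab}(J),
\end{equation}
because the values of $g_a$ on its two windows are at least $s$ apart. Replace the region of the item by the smaller region $\Gamma_{ab}(J)$. Apply Lemma~\ref{lem:groups} again within the group, and declare the resulting groups final.

The final groups have total weight $\gtrsim \omega/D^4$. For a final group $\mathcal G$, let $U_{\mathcal G}$ be the union of its regions. These sets are closed and pairwise disjoint, and every item of $\mathcal G$ has a window whose image lies in $U_{\mathcal G}$. Let $F_{\mathcal G}$ be the event that the random pair $(a,b)$ occurs in an item of $\mathcal G$. We claim that
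\begin{equation}
\label{eq:rare}
\PP(F_{\mathcal G}) \leq \eps.
\end{equation}
This is immediate if $\mathcal G$ is light. Otherwise $\mathcal G$ comes from the second application and has a pivot $i_1$. For any item $(a,b,I)$ of $\mathcal G$, the region $\Gamma_{ab}(J)$ contains a point $y$ of the original region of $i_1$, and that region meets the original region of $i_0$. By \eqref{eq:far},
\[
s/2 \leq |g_a(y) - g_a(x_0)| \leq v_{i_1}(a) + v_{i_0}(a).
\]
By \eqref{eq:quiet} and Markov's inequality, the elements $a$ with $v_{i_1}(a) + v_{i_0}(a) \geq s/2$ have $\pi$-measure at most $\eps$. This proves \eqref{eq:rare}.

\emph{Step 4: counting.} Let $\nu_a$ be the sum, over $\gamma \in \TT_{oa}$, of $|\gamma|^p$ times the image of Lebesgue measure under $\gamma$. This measure depends only on $a$ and has mass at most $1$. By the definition of $R$ and $B$, every closed set $U \subseteq G$ satisfies
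\[
\tau(R \cap \Gamma_{ab}^{-1}U) \leq M^{p-1}\nu_a(U), \qquad \tau(B \cap \Gamma_{ab}^{-1}U) \leq M^{p-1}\nu_b(U).
\]
Windows of different items with the same pair $(a,b)$ are disjoint. So this pair occurs in at most $s^{-1}M^{p-1}\min(\nu_a(U_{\mathcal G}), \nu_b(U_{\mathcal G}))$ items of $\mathcal G$. By Lemma~\ref{lem:overlap}, \eqref{eq:rare} and the disjointness of the sets $U_{\mathcal G}$,
\[
\frac{\omega}{D^4} \lesssim \frac{M^{p-1}}{s} \sum_{\mathcal G} \E\big[ 1_{F_{\mathcal G}} \min(\nu_a(U_{\mathcal G}), \nu_b(U_{\mathcal G})) \big] \leq \frac{M^{p-1}}{s}(\sqrt\eps + \lambda).
\]
Adding the weight discarded in Step 2 gives \eqref{eq:bridges}.
\end{proof}

\begin{theorem}
\label{thm:mixing}
There is $K_0 \geq 2$, depending only on $p$, with the following property. Let $G$ be a planar metric graph, $K \geq \max(K_0, \log n)$, and let $(a,b)$ be $K^{-\alpha}$-mixing. Then every family $(X_a)_{a \in V}$ in $\CF_n(G)$ satisfies
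\[
\E W_p(X_a, X_c)^q \lesssim \E W_p(X_a, X_b)^q.
\]
\end{theorem}

\begin{proof}
Let $\rho = W_p^{q/2}$, which is a metric, and write $\|\cdot\|_2$ for the $L_2$ norm of a random variable. We may assume the left side is positive and rescale $G$ so that $\|\rho(X_a, X_c)\|_2 = 1/4$. Put $\delta = \|\rho(X_a, X_b)\|_2$. We must show $\delta \gtrsim 1$, so assume $\delta \leq 1/32$.

Choose $o \in V$ so that $\varphi(a) = \rho(X_a, X_o)$ satisfies $\E\varphi \leq 1/4$. Since the pair is $\frac12$-mixing, $\|\varphi - \E\varphi\|_2 \leq \|\varphi(a) - \varphi(b)\|_2 \leq \delta$. Let $Y_a = X_a$ if $\varphi(a) \leq 1/2$, and $Y_a = X_o$ otherwise. This family has diameter at most $1$. Where $\varphi > 1/2$ we have $\varphi \leq 2(\varphi - \E\varphi)$, so $\|\rho(X_a, Y_a)\|_2 \leq 2\delta$. It follows that
\[
\|\rho(Y_a, Y_c)\|_2 \geq 1/8, \qquad \|\rho(Y_a, Y_b)\|_2 \leq 5\delta.
\]
As $1 \leq q \leq p$, Jensen's inequality and Proposition~\ref{prop:bounded} give $8^{-2p/q} \lesssim (5\delta)^{2/q} + 1/K$. If $K_0$ is large enough, this forces $\delta \gtrsim 1$.
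\end{proof}

\section{Average distortion of diagrams with $w_p$ metric}
\label{sec:main}

We now transfer Theorem~\ref{thm:mixing} to diagrams and derive the embedding. The route, through powers of a Markov chain, Markov type and duality, follows \citet{N14, N21}.

\begin{lemma}
\label{lem:graph}
Every finite subset of $(\DG, w_p)$ embeds isometrically into $\CF_{2n}(G)$ for some planar metric graph $G$. Every finite subset of $\CF_n(\R^2)$ embeds isometrically into $\CF_n(G)$ for some planar metric graph $G$.
\end{lemma}

\begin{proof}
Draw the segment between every two points that occur in the subset. The union is a plane graph, with lengths given by $\|\cdot\|_\oo$, and this proves the second statement.

For diagrams, also join each point to its nearest point on the diagonal, and identify all vertices on the diagonal to one vertex $*$. These vertices lie on a common face, so the graph remains planar. The points of the diagrams satisfy $d(z,*) = |z|_\Delta$ and
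\[
d(z,z') = \min\big( \|z - z'\|_\oo,\ |z|_\Delta + |z'|_\Delta \big).
\]
Add copies of $*$ to each diagram until it has $2n$ points. A matching of diagrams extends to a bijection of no greater cost by pairing the unmatched points with $*$. Conversely, given a bijection, keep the pairs of diagram points with $d(z,z') = \|z - z'\|_\oo$ and leave the others unmatched. The cost does not increase, since $s^p + t^p \leq (s+t)^p$ for $s,t \ge 0$.
\end{proof}

The next proof uses the lifting argument of \citet{Z} and a padding of diagrams along the diagonal similar to that of \citet{PW}.

\begin{lemma}
\label{lem:markov}
The inequality of Theorem~\ref{thm:markov} holds for maps into $(\CF_n(\R^2), W_p)$ and into $(\DG, w_p)$, with a constant depending only on $p$.
\end{lemma}

\begin{proof}
Let $P$ be the chain and let $X_a = \{x^a_1, \dots, x^a_n\} \in \CF_n(\R^2)$. Choose optimal matchings $\psi_{ab} \in S_n$ from $X_a$ to $X_b$ with $\psi_{ba} = \psi_{ab}^{-1}$ and $\psi_{aa}$ the identity. The chain on $V \times S_n$ that moves from $(a,\psi)$ to $(b, \psi_{ab}\psi)$ with probability $P_{ab}$ is reversible for the product of $\pi$ and the uniform measure. Send $(a,\psi)$ to $(x^a_{\psi(i)})_{i}$ in the $\ell_p$ sum of $n$ copies of $\R^2$, whose norm is within a factor $2$ of that of $\ell_p^{2n}$. The distance travelled in one step equals the $W_p$ distance between the configurations. The distance between the endpoints after $T$ steps is at least their $W_p$ distance. So Theorem~\ref{thm:markov} gives the first claim.

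For diagrams, the case $p = 1$ is the triangle inequality. For $p > 1$, we embed any finite subset of $\DG$ into some $\CF_{n'}(\R^2)$ with distortion at most $4$. Take a segment of the diagonal, of length $\ell$, containing the projections of all points that occur. Let $Z$ be $N+1$ equally spaced points on it, including the endpoints. Form $\hat X$ from $X$ by adding $Z$ and $n - |X|$ further copies of one endpoint. Then $W_p(\hat X, \hat Y) \geq w_p(X,Y)$.

For the reverse bound, take an optimal matching of $X$ and $Y$ and project the unmatched points to the diagonal. This moves each of $\hat X, \hat Y$ by at most $w_p(X,Y)$. Their parts on the diagonal now consist of $Z$ and equally many further points, at most $n$ of them. Matching these parts in order moves each point by at most $n\ell/N$. Thus
\[
W_p(\hat X, \hat Y) \leq 3w_p(X,Y) + (N+n+1)^{1/p} \, n\ell/N,
\]
and the last term tends to $0$ as $N \to \oo$.
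\end{proof}

\begin{theorem}
\label{thm:gap}
Let $1 \le p < \oo$ and $n \geq 3$. If $P$ is a reversible Markov chain on a finite set $V$ with stationary measure $\pi$ and spectral gap $\beta > 0$, then every family $(X_a)_{a \in V}$ in $\DG$ satisfies
\[
\sum_{a,b} \pi_a\pi_b \, w_p(X_a, X_b)^q \lesssim \frac{\log\log n}{\beta} \sum_{a,b} \pi_aP_{ab} \, w_p(X_a, X_b)^q.
\]
The same holds in $(\CF_n(\R^2), W_p)$.
\end{theorem}

\begin{proof}
Let $K = \max(K_0, \log 2n)$ and $T = \lceil 2\alpha\beta^{-1}\log K \rceil$. Since $\beta \leq 2$, we have $T \lesssim \beta^{-1}\log\log n$. Let $(a_t)$ be the stationary chain with transition matrix $(I+P)/2$. Its eigenvalues on functions of mean zero lie in $[0, 1 - \beta/2]$, so $(a_0, a_T)$ is $K^{-\alpha}$-mixing. By Lemma~\ref{lem:graph} and Theorem~\ref{thm:mixing}, the left side is $\lesssim \E w_p(X_{a_0}, X_{a_T})^q$. Lemma~\ref{lem:markov} finishes the proof. The argument for $\CF_n(\R^2)$ is identical.
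\end{proof}

\begin{theorem}
\label{thm:main}
Let $1 \leq p < \oo$, $q = \min(p,2)$ and $n \geq 3$. The spaces $(\DG, w_p^{q/2})$ and $(\CF_n(\R^2), W_p^{q/2})$ embed into a Hilbert space with quadratic average distortion at most $C_p\sqrt{\log\log n}$, where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
Let $(\Omega, \rho)$ be either space. First let $V \subseteq \Omega$ be finite and let $\pi$ be a probability measure with support $V$. Let $\Theta$ be the maximum of $\sum \pi_a\pi_b\|\Phi(a) - \Phi(b)\|^2$ over $1$-Lipschitz maps $\Phi: V \to \ell_2$. This is a strictly feasible semidefinite program. By duality, there are symmetric weights $y_{ab} \geq 0$, $a \ne b$, such that
\[
\sum_{a \ne b} y_{ab}\,\rho(a,b)^2 = \Theta \quad \text{and} \quad \sum_{a \ne b} y_{ab}(x_a - x_b)^2 \geq \sum_{a,b} \pi_a\pi_b(x_a - x_b)^2 \ \text{ for all } x \in \R^V.
\]
For small $t > 0$, the numbers $P_{ab} = ty_{ab}/\pi_a$ are the off-diagonal entries of a reversible chain with spectral gap at least $t$. Theorem~\ref{thm:gap} gives
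\begin{equation}
\label{eq:finite}
\sum_{a,b} \pi_a\pi_b\,\rho(a,b)^2 \lesssim \Theta \log\log n.
\end{equation}

Now let $\mu$ be any Borel probability measure on $\Omega$ with finite second moment. Write $\mathcal W$ for the quadratic transport distance between probability measures on $(\Omega, \rho)$. Choose increasing finite sets $V_k$ with dense union, and probability measures $\mu_k$ with support $V_k$ such that $\mathcal W(\mu_k, \mu) \to 0$. Let $\Phi_k: V_k \to \ell_2$ attain the maximum above for $\mu_k$, translated to vanish at a fixed point of $V_1$. Along a subsequence, all inner products $\pair{\Phi_k(x)}{\Phi_k(y)}$ converge. The limit is a positive semidefinite kernel. It defines a $1$-Lipschitz map $\Phi$ from $\bigcup_k V_k$ to a Hilbert space, which extends to $\Omega$.

For a $1$-Lipschitz map $\Psi$, the quantity $(\iint \|\Psi(x) - \Psi(y)\|^2 d\nu\,d\nu)^{1/2}$ is $2$-Lipschitz in $\nu$ with respect to $\mathcal W$, and so is $(\iint \rho^2 \, d\nu\,d\nu)^{1/2}$. So for $j \leq k$, the lower bound \eqref{eq:finite} on this quantity for $\Phi_k$ and $\mu_k$ passes to $\Phi_k$ and $\mu_j$ with error at most $2\mathcal W(\mu_j, \mu_k)$. Letting $k \to \oo$ and then $j \to \oo$ gives the required bound for $\Phi$ and $\mu$.
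\end{proof}

We end by showing that the power of the metric, the finiteness of $p$ and the dimension two are all needed. Parts (1) and (2) are direct consequences of the embeddings of \citet{W} and \citet{BW}. Part (3) is the construction of \citet{ANN}, applied to an expander, with a count of the points used.

\begin{proposition}
\label{prop:sharp}
For arbitrarily large $n$, the quadratic average distortion into a Hilbert space is at least a positive constant, independent of $n$, times
\begin{enumerate}
\item $n^{\theta/p - 1/2}$ for $(\DG, w_p^\theta)$, if $1 \leq p < 2$ and $p/2 < \theta \leq 1$,
\item $\log n$ for $(\DG, w_\oo)$, and
\item $(\log n)^{q/(2p)}$ for $(\CF_n(\R^3), W_p^{q/2})$, if $1 < p < \oo$.
\end{enumerate}
\end{proposition}

\begin{proof}
The construction in \citet[Lemma 9]{W} embeds any finite subset of $\ell_p^n$ isometrically into $(\DG, w_p)$, and it applies equally to $p = \oo$.

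For (1), take the uniform measure on $\{0,1\}^n \subseteq \ell_p^n$. By the Poincar\'e inequality on the cube, a $1$-Lipschitz map has mean squared distance at most $n/2$. The mean of $w_p^{2\theta}$ is at least $(n/2)^{2\theta/p}$.

For the other parts, let $H$ be a $3$-regular graph on $N$ vertices whose spectral gap is at least an absolute constant. Its average distance is $\gtrsim \log N$. On the other hand, a map into a Hilbert space that sends adjacent vertices to points at distance at most $r$ has mean squared distance $\lesssim r^2$. Since $H$ embeds isometrically into $\ell_\oo^N$, this proves (2). For (3), it suffices to find $\kappa > 0$ and configurations $X_v \in \CF_n(\R^3)$, with $\log n \lesssim \log N$, such that $W_p(X_u, X_v)^p \leq \kappa$ for adjacent vertices and $W_p(X_u, X_v)^p \gtrsim \kappa\, d_H(u,v)$ for all vertices.

We use the Euclidean norm. Place vertex $i$ at $(i, i^2, i^3)$ and draw the edges straight. Their lengths $|e|$ lie in $[1, 2N^3]$. The vertices have integer coordinates and no four are coplanar. So nonadjacent edges are at distance at least $1/(4N^6)$, and the sine of the angle between adjacent edges is at least $1/(4N^6)$. Put $\eta = 1/(12N^6)$. Two points on different edges at distance less than $\eta$ must then lie in the thirds of those edges next to a common vertex.

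Let $\kappa = \eta^p/N$ and divide each edge $e$ into $m_e = \lceil (|e|^p/\kappa)^{1/(p-1)} \rceil$ equal parts. Let $Z$ be the set of division points, including the vertices, and let $X_v$ be $Z$ with an extra point at $v$. The number of points is polynomial in $N$. Shifting points along an edge $e = uv$ costs $|e|^p/m_e^{p-1} \leq \kappa$.

For the lower bound, fix $u$. Let $\varphi$ equal $d_H(u,v)$ on the thirds next to each vertex $v$, and be linear on the middle thirds. We claim that $|\varphi(x) - \varphi(y)| \lesssim |x-y|^p/\kappa$ for distinct $x, y \in Z$. If they lie on a common edge $e$, this follows from $|\varphi(x) - \varphi(y)| \leq 3|x-y|/|e|$ and $|x-y| \geq |e|/m_e$. Otherwise, either $|x-y| < \eta$ and $\varphi(x) = \varphi(y)$, or $|x-y|^p/\kappa \geq N \ge |\varphi(x) - \varphi(y)|$. Summing over an optimal matching gives
\[
d_H(u,v) = \pair{\varphi}{X_v - X_u} \lesssim W_p(X_u, X_v)^p/\kappa. \qedhere
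\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2018)]{ANN}
A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51, 2018.

\bibitem[Ball(1992)]{B}
K. Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.} 2, 1992.

\bibitem[Bate and Garcia Pulido(2024)]{BG}
D. Bate and A. L. Garcia Pulido. Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. \emph{Math. Ann.} 390, 2024.

\bibitem[Bubenik and Wagner(2020)]{BW}
P. Bubenik and A. Wagner. Embeddings of persistence diagrams into Hilbert spaces. \emph{J. Appl. Comput. Topol.} 4, 2020.

\bibitem[Carri\`ere and Bauer(2019)]{CB}
M. Carri\`ere and U. Bauer. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. In \emph{Symposium on Computational Geometry}, 2019.

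\bibitem[Charikar(2002)]{C}
M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{Symposium on Theory of Computing}, 2002.

\bibitem[Davies et~al.(2026)]{DRSW}
J. Davies, P. Rz\k{a}\.zewski, J. Spalding-Jamieson, and B. Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.

\bibitem[Indyk and Thaper(2003)]{IT}
P. Indyk and N. Thaper. Fast image retrieval via embeddings. In \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.

\bibitem[Jayaram et~al.(2024)]{JWZ}
R. Jayaram, E. Waingarten, and T. Zhang. Data-dependent LSH for the Earth Mover's Distance. arXiv:2403.05041, 2024.

\bibitem[Lee(2017)]{L}
J. R. Lee. Separators in region intersection graphs. In \emph{Innovations in Theoretical Computer Science}, 2017. arXiv:1608.01612.

\bibitem[Matou\v{s}ek(1997)]{M}
J. Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.} 102, 1997.

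\bibitem[Mitra and Virk(2021)]{MV}
A. Mitra and \v{Z}. Virk. The space of persistence diagrams on $n$ points coarsely embeds into Hilbert space. \emph{Proc. Amer. Math. Soc.} 149, 2021.

\bibitem[Naor(2014)]{N14}
A. Naor. Comparison of metric spectral gaps. \emph{Anal. Geom. Metr. Spaces} 2, 2014.

\bibitem[Naor(2021)]{N21}
A. Naor. An average John theorem. \emph{Geom. Topol.} 25, 2021.

\bibitem[Naor et~al.(2006)]{NPSS}
A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134, 2006.

\bibitem[Pritchard and Weighill(2023)]{PW}
N. Pritchard and T. Weighill. Coarse embeddability of Wasserstein space and the space of persistence diagrams. arXiv:2307.12884, 2023.

\bibitem[Rabinovich(2008)]{R}
Y. Rabinovich. On average distortion of embedding metrics into the line. \emph{Discrete Comput. Geom.} 39, 2008.

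\bibitem[Villani(2009)]{V}
C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wagner(2019)]{W}
A. Wagner. Nonembeddability of persistence diagrams with $p>2$ Wasserstein metric. arXiv:1910.13935, 2019.

\bibitem[Zolotov(2018)]{Z}
V. Zolotov. Markov type constants, flat tori and Wasserstein spaces. \emph{Geom. Dedicata} 195, 2018.

\end{thebibliography}

\end{document}
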